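# Sign patterns that force large linear programs for max cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies the size of linear programs that solve Max Cut for all objective functions with a given sign pattern. Let $m$ be the matching number of the graph $H$ of positive edges (negative edges, in the minimization version). The algorithm of McCormick, Rao and Rinaldi gives a linear program with $O(4^m n^2)$ inequalities on $n$ nodes. We show that $4^{m-o(m)}$ inequalities are needed whenever $H$ is pseudorandom in a weak sense and its order is at most a fixed power of $\log n$. No complexity assumption is used. It follows that forbidding finitely many subgraphs of $H$ lowers the base 4 if and only if one of them is a forest. We give applications to random sign patterns and to cut domination.

For a node set $S$ of a graph with $n$ nodes and edge weights $w$, the *cut* $\delta(S)$ consists of the edges that join $S$ to its complement. The *Min Cut Problem* asks for a cut, possibly empty, of least weight. Weights may have either sign, so this is Max Cut with the signs reversed.

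Let $H$ be a graph on $h$ of the $n$ nodes. The *orthant of $H$* is the set of weight vectors on $K_n$ that are non-positive on $E(H)$ and nonnegative elsewhere. We write $m$ for the matching number of $H$ and $c$ for its node cover number.

McCormick, Rao and Rinaldi [14] solve Min Cut on this orthant by trying all $2^c$ ways of splitting a cover, with a max flow computation for each. Since $m\le c\le 2m$, they obtain a polynomial algorithm for $m=O(\log n)$. They also prove NP Hardness for $m=\Omega(n^{1/k})$, and so single out the matching number as the deciding parameter. The enumeration itself, however, may have anywhere from $2^m$ to $4^m$ cases. We ask for which sign patterns the larger number is needed.

We answer this for linear programs. Define

$$P(H,n)=\operatorname{conv}\{\text{incidence vectors of cuts of }K_n\}+\operatorname{cone}\big(\{e_f: f\notin E(H)\}\cup\{-e_f:f\in E(H)\}\big).$$

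A linear function is bounded below on $P(H,n)$ exactly when it lies in the orthant of $H$, and its minimum is then the Min Cut value. Let $\operatorname{xc}(H,n)$ be the least number of inequalities in a linear system whose solution set projects onto $P(H,n)$. The algorithm of [14] translates into $\operatorname{xc}(H,n)=O(2^cn^2)$.

The closest earlier lower bounds concern the cut polytope of $K_k$. Fiorini et al. [4] proved an exponential bound, and Kaibel and Weltge [10] improved it to $1.5^{k-1}$. A negative matching can simulate arbitrary weights on $K_m$, so for large $n$ this gives a bound of order $1.5^m$ for every $H$. For complete $H$ it gives order $2.25^m$. A simulation that spends one matching edge per node cannot get beyond about $2^m$. Kwan, Sauermann and Zhao [12] construct polytopes of low dimension that need almost as many inequalities as they have vertices, but they do not consider sign restrictions.

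Call a graph $H$ with at least one edge *$\eta$-flat* if

$$\frac{|\delta_H(S)|}{|E(H)|}\le 2\nu(1-\nu)+\eta\qquad\text{for all }S\subseteq V(H),\text{ where }\nu=|S|/h.$$

Thus no cut takes a much larger share of the edges than it does in a complete graph. Our main result, Theorem 8, is that for fixed $\gamma,\xi>0$, every $h^{-\gamma}$-flat $H$ and every $n\ge 2^{h^\xi}$ satisfy

$$\operatorname{xc}(H,n)\ge 2^{h-o(h)}\ge 4^{m-o(h)}.$$

Flat graphs can have arbitrarily large girth, although $O(2^mn^2)$ inequalities suffice for every forest and every bipartite graph.

The next section shows that forbidding a forest lowers the base 4. The four sections after it prove the lower bound. We then combine the two results and close with some applications. Logarithms are to base 2.

## Min cut with a forbidden negative forest

A *cut form* is a polynomial of degree at most two in 0-1 variables in which every product of two distinct variables has a non-positive coefficient. If $x_s=0$ and $x_t=1$, then

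$$-2x_ux_v=|x_u-x_v|-x_u-x_v,\qquad x_v=|x_v-x_s|,\qquad -x_v=|x_v-x_t|-1 .$$

So, up to an additive constant, a cut form is the weight of an $s$-$t$ cut in a graph with nonnegative weights.

Call a family $\mathcal O$ of orientations of $H$ *complete* if for each $S\subseteq V(H)$ some member has no arc entering $S$.

**Theorem 1.** *If $\mathcal O$ is complete, then Min Cut on the orthant of $H$ reduces to $|\mathcal O|$ max flow computations, and $\operatorname{xc}(H,n)=O(|\mathcal O|n^2)$.*

*Proof.* Fix an orientation. The sets entered by no arc are those whose incidence vectors satisfy $x_u\ge x_v$ for every arc $(u,v)$. On these sets each negative edge contributes a linear term. The constraints can be enforced by large multiples of $x_v(1-x_u)$. Hence finding the best such set amounts to minimizing a cut form.

For the second claim, take the polytope of all $(x,z)$ that satisfy

- $0\le x\le1$;
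- $z_{uv}=x_u-x_v\ge0$ for each arc $(u,v)$;
- $|x_u-x_v|\le z_{uv}\le1$ for each pair outside $E(H)$.

Rounding $x$ at a uniformly random threshold shows that $z\in P(H,n)$. By completeness, every cut occurs as $z$ for some orientation. Balas [1] showed that the convex hull of a union of polytopes has a formulation whose size is, up to a constant factor, the sum of their sizes. Adding the cone takes $O(n^2)$ more inequalities. □

A cover $X$ gives a complete family of size $2^{|X|}$. Place each node of $X$ either before or after all the nodes outside $X$, and orient every edge forwards. This is the enumeration of [14].

**Theorem 2.** *Let $F$ be a forest with $f$ nodes, and let $\rho=4(3/4)^{1/f}$. If $H$ has no subgraph isomorphic to $F$, then it has a complete family of at most $\rho^m$ orientations.*

*Proof.* A graph of minimum degree at least $f-1$ contains $F$, so $H$ can be coloured greedily with $f$ colours. By the Tutte–Berge formula (see [13]) there is a node set $X$ with
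$$m=|X|+\sum_C\lfloor |C|/2\rfloor,$$
where $C$ runs over the components of $H-X$. Place each node of $X$ first or last, at a cost of $2\le\rho$ per node, and treat the components independently. It remains to find a complete family of size at most $\rho^j$ for a component with $2j$ or $2j+1$ nodes. The case $j=0$ is trivial.

If $j\ge f$, removing a largest colour class leaves a cover of size at most $(2j+1)(1-1/f)\le 2j-j/f$. This gives at most $2^{2j-j/f}\le\rho^j$ orientations.

Suppose $1\le j<f$. A component with $2j$ nodes has a cover of size $2j-1$. In a component with $2j+1$ nodes, place all but three nodes first or last, and arrange those three in each of the orders $123$, $231$, $312$. Every subset of $\{1,2,3\}$ is an initial segment of one of these orders. In both cases we use at most $\frac34 4^j\le\rho^j$ orientations. □

## Cut forms for arbitrary functions

A family of functions $f_\iota(x)$ is *representable with $R$ extra variables* if there are cut forms $Q_\iota(x,y)$ and a single map $x\mapsto y(x)\in\{0,1\}^R$ such that

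$$f_\iota(x)=Q_\iota(x,y(x))=\min_y Q_\iota(x,y).$$

The map $y(x)$ must not depend on $\iota$, because later one cut has to serve many objective functions. Representability is preserved if we substitute variables or constants for the $x_i$, or add a cut form in $x$. It is also preserved under nonnegative combinations, where the numbers of extra variables add up. We write $|x|=\sum_i x_i$.

The next lemma says that every bounded function is representable once a modest concave term is added. Its proof uses shifts in a grid, an idea from the construction of graphs with many induced matchings by Fischer et al. [5].

**Lemma 3.** *Let $K\ge5r^2$. The functions $\varphi(x)-K|x|^2$, for all $\varphi:\{0,1\}^r\to[0,1]$, form a family that is representable with at most $(2r)^{r+2}$ extra variables.*

*Proof.* Let $U=\{1,\dots,2r\}^r$. Take a variable $y_{u,\theta}$ for each $u\in U$ and each $\theta\in\{0,\dots,2r^2+1\}$, and put

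$$Q_0=\sum_{u,\theta}y_{u,\theta}\,(2\theta-1-2u\cdot x).$$

This cut form is minimized by the vector $y(x)$ in which $y_{u,\theta}=1$ exactly when $u\cdot x\ge\theta$. The minimum is $-\sum_u(u\cdot x+1)^2$. Each coordinate in which $y$ differs from $y(x)$ adds at least 1.

For $a\in\{0,1\}^r$, consider the $(2r-1)^r$ pairs $u,u'\in U$ with $u-u'=2a-\mathbf 1$. For each of them add to $Q_0$ the nonnegative cut form

$$\varphi(a)\,y_{u,\,u\cdot a}\,(1-y_{u',\,u'\cdot a+1}).$$

At $y(x)$ this term equals $\varphi(a)$ if $u\cdot(x-a)\ge0\ge u'\cdot(x-a)$, and it vanishes otherwise. The two inequalities imply $(2a-\mathbf 1)\cdot(x-a)\ge0$. The left side is minus the Hamming distance from $x$ to $a$. Hence the inequalities hold if and only if $x=a$.

The terms with $a=x$ involve pairwise disjoint pairs of variables, since their first variables are distinct and equal to 1, and their second variables are distinct and equal to 0. So each changed coordinate of $y(x)$ saves at most 1 on the new terms, while it costs at least 1 in $Q_0$. Thus $y(x)$ remains optimal. After division by $(2r-1)^r$ we have represented

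$$\varphi(x)-(2r-1)^{-r}\sum_u(u\cdot x+1)^2 .$$

For $i\ne j$, the coefficient of $x_ix_j$ in the subtracted polynomial is
$$2\Big(1-\frac1{2r}\Big)^{-r}\Big(r+\frac12\Big)^2\le9r^2\le2K.$$
Therefore that polynomial minus $K|x|^2$ is a cut form in $x$, and we add it. □

## Spreading the concave terms

The concave term of Lemma 3 involves all pairs of arguments of $\varphi$, and these pairs need not be edges of $H$. We now spread it evenly over all pairs of nodes. To do so, we read each variable as the parity of the other points on a random line through it.

This requires knowing the parities of all lines. The following known fact about codes from finite geometries says that there are few possibilities for them. We include a proof along the lines of Guo, Kopparty and Sudan [9].

**Lemma 4.** *Fix $d$, and let $q$ tend to infinity through powers of 2. The linear map that sends $x\in\mathbb F_2^{\,\mathbb F_q^d}$ to the vector $\big(\sum_{\tau\in\mathbb F_q}x_{v+\tau y}\big)_{v,y\in\mathbb F_q^d}$ has rank $o(q^d)$.*

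*Proof.* The rank is the same over $\mathbb F_q$. There, the monomials $z_1^{e_1}\cdots z_d^{e_d}$ with $0\le e_i<q$ form a basis of the functions on $\mathbb F_q^d$. Fix $\omega$ with $2^\omega\ge2d$. Call a monomial *good* if there are $\omega$ consecutive positions, among the $\log q$ binary digits, at which every $e_i$ has zeros. The fraction of monomials that are not good is at most $(1-2^{-\omega d})^{\lfloor(\log q)/\omega\rfloor}=o(1)$. So it suffices to show that good monomials lie in the kernel.

On a line, a good monomial is a linear combination of powers $\tau^{f_1+\dots+f_d}$, where the binary ones of $f_i$ are among those of $e_i$. Such a power sums to zero over $\mathbb F_q$ unless its exponent is a positive multiple of $q-1$.

Multiplication by 2 modulo $q-1$ rotates the binary digits. Rotate until the common zeros occupy the top positions. The rotated numbers then add up to less than $q/2$. Hence $q-1$ divides $f_1+\dots+f_d$ only when all the $f_i$ are zero. □

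From now on $x\in\{0,1\}^{V(H)}$, $\nu=|x|/h$, and $k=\lfloor\log^6h\rfloor$. Fix sets $T_1,\dots,T_M\subseteq V(H)$, with $M\le h$. Assume that each has at most $k$ nodes, and that no node lies in more than a fraction $k/h$ of them. A *local function* is an average
$$\Psi(x)=\frac1M\sum_{j}\varphi_j(x_{T_j}),$$
where the $\varphi_j$ are arbitrary functions with values in $[0,1]$.

**Lemma 5.** *Fix $d$ and let $h$ be large. There are a number $0<\Lambda\le h^{5/d}$, a map $x\mapsto\sigma(x)$ with $2^{o(h)}$ values, and a function $\Psi_\sigma$ for each local function $\Psi$ and each value $\sigma$, such that:*

1. *$\Psi_\sigma(x)\ge\Psi(x)$ for all $x$, with equality when $\sigma(x)=\sigma$; and*
2. *the family of all functions $\Psi_\sigma(x)+2\Lambda\nu(1-\nu)$ is representable with at most $2^{h^{2/d}}$ extra variables.*

*Proof.* Let $q$ be the least power of 2 with $N=q^d\ge h$, so that $N\le2^dh$. Identify $V(H)$ with a subset of $\mathbb F_q^d$, and extend $x$ by zeros. Let $\sigma(x)$ be the vector of line parities in Lemma 4. Given a value $\sigma$, put

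$$\tilde x_{v,y}=\sigma_{v,y}+\sum_{\tau\ne0}x_{v+\tau y}\pmod 2 .$$

If $\sigma=\sigma(x)$, then $\tilde x_{v,y}=x_v$ for all $v$ and $y$.

Set $B=2^dk$, so that each point lies in at most a fraction $B/N$ of the sets $T_j$. Define

$$\Psi_\sigma(x)=\mathbb E\,\varphi_j\big((\tilde x_{v,y_v})_{v\in T_j}\big)+B\,\Pr_{v,y}[\tilde x_{v,y}\ne x_v].$$

Here $j$ is uniform, and the directions $y_v$ are independent and uniform in $\mathbb F_q^d$. In the second term $v$ and $y$ are also independent and uniform in $\mathbb F_q^d$.

By the union bound, the second term is at least the probability that some argument of $\varphi_j$ differs from the corresponding $x_v$. This proves property 1.

Each outcome in the first term is a function of at most $kq$ arguments $x_{v+\tau y_v}$. Each outcome in the second is a function of the $q$ arguments $x_{v+\tau y}$. Apply Lemma 3 to every outcome with $K=5k^2q^2$, treating repeated points as separate arguments. The choice of $\Psi$ and $\sigma$ affects only the function $\varphi$ in that lemma.

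Therefore the functions $\Psi_\sigma-C$ form a representable family. Here $C(x)$ is $K$ times the expected squared sum of the arguments in the first term, plus $KB$ times the same quantity for the second. The number of extra variables is at most
$$(MN^k+N^2)(2kq)^{kq+2}\le2^{h^{2/d}}.$$

Fix distinct nodes $u,u'$. We bound the expected number of ordered pairs of arguments that read the points $(u,u')$.

- In the first term, arguments belonging to different $v$ read independent uniform points. These pairs contribute at most $k^2q^2/N^2$.
- For given $\tau\ne\tau'$, the equations $v+\tau y=u$ and $v+\tau'y=u'$ have exactly one solution $(v,y)$. So pairs belonging to the same $v$ contribute at most $q^2(B/N)(1/N)$.
- For the same reason, the second term contributes at most $q^2/N^2$, before multiplication by $B$.

Put $\Lambda=Kq^2(k^2+2B)$, which is at most $h^{5/d}$ for large $h$. The coefficient of $x_ux_{u'}$ in $C$ is at most $2\Lambda/N^2\le2\Lambda/h^2$. Hence $C+2\Lambda\nu(1-\nu)$ is a cut form in $x$. Adding it proves property 2. □

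## A matrix of large nonnegative rank

The *nonnegative rank* of a matrix is the least number of nonnegative rank one matrices that add up to it. A flat graph will cancel the term $2\Lambda\nu(1-\nu)$ only approximately. We therefore need a matrix of local functions whose nonnegative rank stays close to $2^h$ when a small error is added.

Fix $0<\varepsilon<1/4$ and a finite field $\mathbb F$ of characteristic 2 with $|\mathbb F|\ge4/\varepsilon$. Let $\chi(a)=(-1)^{\operatorname{Tr}a}$. We start from an inconsistent linear system that looks consistent on almost all of its unknowns. The function $D$ below follows Grigoriev [8] and Schoenebeck [17]. The use of a larger field to reach almost all the unknowns comes from Beck and Impagliazzo [2].

**Lemma 6.** *For large $p$ there is a system of $8p$ linear equations in $z\in\mathbb F^p$ in which each equation has $O(\log^3p)$ unknowns and each unknown occurs $O(\log^3p)$ times, with the following properties. The fraction $\operatorname{viol}(z)$ of violated equations is always at least $1/2$. Moreover, there is a function $D:\mathbb F^p\to\mathbb R$ with $|D|\le|\mathbb F|^{8p}$ such that, for uniform $z$:*

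1. *$\mathbb E\,D=1$ and $\mathbb E[D\cdot\operatorname{viol}]=0$; and*
2. *$\mathbb E[Dg]\ge0$ for every $g\ge0$ that depends on at most $(1-\varepsilon/2)p$ coordinates.*

*Proof.* Write the system as $Lz=a$, with $a$ uniformly random. Independently, each entry of $L$ is drawn uniformly from $\mathbb F$ with probability $(\log^3p)/p$, and is zero otherwise. By the Chernoff bound, the rows and columns are as sparse as claimed with probability $1-o(1)$.

A fixed $z$ satisfies at least half of the equations with probability at most $2^{8p}|\mathbb F|^{-4p}\le|\mathbb F|^{-2p}$. So $\operatorname{viol}\ge1/2$ everywhere with probability $1-o(1)$.

Let $\ell_0=p/\log^2p$, and let $\lambda\in\mathbb F^{8p}$ have $\ell$ nonzero entries, where $1\le\ell\le2\ell_0$. There are at most $(8p|\mathbb F|)^\ell$ such vectors. The coordinates of $\lambda L$ are independent. Each is drawn uniformly from $\mathbb F$ with probability at least $1-e^{-\ell(\log^3p)/p}$, and is zero otherwise. Hence
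$$\Pr[\lambda L=0]\le e^{-\min(p,\ \ell\log^3p)/4}\le e^{-\ell(\log^2p)/8}.$$
If $\ell>\ell_0$, each coordinate vanishes with probability at most $\varepsilon/4+o(1)$. So at least $\varepsilon p/2$ of them vanish with probability only $e^{-\Omega(p)}$.

By the union bound we can choose the system so that, in addition:

- $\lambda L\ne0$ whenever $1\le\ell\le2\ell_0$;
- $\lambda L$ has more than $(1-\varepsilon/2)p$ nonzero entries whenever $\ell_0<\ell\le2\ell_0$.

Define
$$D(z)=\sum_\lambda\chi\big(\lambda\cdot(Lz+a)\big),$$
where $\lambda$ runs over the vectors with at most $\ell_0$ nonzero entries. Only $\lambda=0$ contributes to $\mathbb E\,D$. The indicator that equation $j$ holds is $|\mathbb F|^{-1}\sum_{\tau\in\mathbb F}\chi(\tau(Lz+a)_j)$. When we multiply by $D$ and average, only $\lambda=\tau e_j$ survives for each $\tau$, and the total is 1. This proves property 1.

Now let $J$ be a set of at most $(1-\varepsilon/2)p$ coordinates. Averaging $D$ over the other coordinates leaves exactly those $\lambda$ for which $\lambda L$ is supported in $J$. These form an additive group. Indeed, a sum of two of them has at most $2\ell_0$ nonzero entries, and hence at most $\ell_0$ by the choice of $L$. The sum of a character over a group is nonnegative, which proves property 2. □

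Put $b=\lceil\log^2h\rceil$ and $p=\lfloor(h-2)/b\rfloor$. Write $x\in\{0,1\}^{pb}$ as $p$ blocks $x_1,\dots,x_p$ of $b$ bits each. For a tuple $A=(A_1,\dots,A_p)$ of arbitrary functions $A_i:\{0,1\}^b\to\mathbb F$, let $A(x)=(A_1(x_1),\dots,A_p(x_p))$.

The next proof follows the lifting method of Göös et al. [6] and Kothari, Meka and Raghavendra [11]. The partition and the Fourier estimate are adapted from Göös, Pitassi and Watson [7], and the last step is the hyperplane separation bound (see [16]). We give the details because we cannot afford to lose a constant factor in the exponent.

**Lemma 7.** *Let $\beta:\{0,1\}^{pb}\to[0,h-1]$ have mean at most $1/4$. Then the matrix*
$$\mathcal M(A,x)=\operatorname{viol}(A(x))-\tfrac12+\beta(x)$$
*has nonnegative rank at least $2^{(1-2\varepsilon)h-o(h)}$.*

*Proof.* Give $A$ and $x$ independent uniform distributions, and put $W(A,x)=D(A(x))$. For each fixed $x$ the vector $A(x)$ is uniform. So Lemma 6 gives

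$$\mathbb E[W\mathcal M]=-\tfrac12+\mathbb E\,\beta\le-\tfrac14. \tag{1}$$

We claim that every product set $\mathcal R=\mathcal A\times X$ satisfies

$$\mathbb E[W\mathbf 1_{\mathcal R}]\ge-\kappa_1-\kappa_2\Pr[\mathcal R], \tag{2}$$

where $\kappa_1=2^{-(1-2\varepsilon)h+o(h)}$ and $\kappa_2=2^{-\varepsilon^2h/8+o(h)}$. Note that $|\mathbb F|^p$ and $\max|D|$ are both at most $2^{o(h)}$.

*Partitioning $X$.* Repeat the following while the remaining part $X'$ of $X$ has more than $2^{2\varepsilon pb}$ elements. Choose a largest set $I\subseteq\{1,\dots,p\}$, possibly empty, such that some value of $x_I$ has probability at least $2^{-\varepsilon b|I|}$ in $X'$. Remove the set $Y$ of elements of $X'$ that take this value.

Since $2^{2\varepsilon pb-\varepsilon b|I|}<|Y|\le2^{b(p-|I|)}$, we have $|I|\le(1-\varepsilon)p$. By the maximality of $I$, if $J$ is nonempty and disjoint from $I$, then every value of $x_J$ has probability at most $2^{-\varepsilon b|J|}$ in $Y$. The elements left over at the end contribute at least $-2^{-(1-2\varepsilon)pb}\max|D|$ to the left side of (2).

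*Fourier coefficients on one part.* Fix $Y$ and $I$, and put $\theta=2^{-\varepsilon b/4}$. For $\alpha\in\mathbb F^p$ vanishing on $I$, let $|\alpha|$ be the size of its support, and define
$$\pi_A(\alpha)=\mathbb E_{x\in Y}\,\chi(\alpha\cdot A(x)).$$

For $\alpha\ne0$ this is a multilinear polynomial of degree $|\alpha|$ in the independent uniform signs $\chi(\alpha_iA_i(u))$, where $\alpha_i\ne0$ and $u\in\{0,1\}^b$. Its coefficients are the probabilities in $Y$ of the values of $x$ on the support of $\alpha$. So its 2-norm is at most $\theta^{2|\alpha|}$.

The Bonami inequality (see [15, Chapter 9]) states that a polynomial of degree $j$ in independent uniform signs has $r$-norm at most $(r-1)^{j/2}$ times its 2-norm, for $r\ge2$. Taking $r=2h$ and using Markov's inequality, we get
$$\Pr_A\big[|\pi_A(\alpha)|>\theta^{|\alpha|}\big]\le(\sqrt{2h}\,\theta)^{2h|\alpha|}\le2^{-2h}.$$

Call $A$ *typical for $Y$* if $|\pi_A(\alpha)|\le\theta^{|\alpha|}$ for all $\alpha$. The pairs $(A,x)$ in which $A$ is not typical for the part containing $x$ contribute at least $-|\mathbb F|^p2^{-2h}\max|D|$ in total.

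*Typical rows.* Let $A$ be typical for $Y$, and let $\zeta$ be the common value of $A(x)_I$ on $Y$. For uniform $z$, put $G(\alpha)=\mathbb E[D(z)\chi(\alpha\cdot z)\mid z_I=\zeta]$. Fourier expansion in the coordinates outside $I$ gives
$$\mathbb E_{x\in Y}W(A,x)=\sum_\alpha\pi_A(\alpha)G(\alpha).$$

If $|\alpha|\le\varepsilon p/2$, apply property 2 of Lemma 6 to the two functions $\mathbf 1[z_I=\zeta]\,(1\pm\chi(\alpha\cdot z))$. This shows that $|G(\alpha)|\le G(0)$. For large $h$ we also have
$$\sum_{\alpha\ne0}\theta^{|\alpha|}\le(1+|\mathbb F|\theta)^p-1\le1.$$
As $\pi_A(0)=1$, the terms with $|\alpha|\le\varepsilon p/2$ have a nonnegative sum. The other terms add up to at least $-|\mathbb F|^p\theta^{\varepsilon p/2}\max|D|$, which we take as $-\kappa_2$. This proves (2).

*Conclusion.* Suppose that $\mathcal M$ is a sum of $R$ nonnegative rank one matrices. Each summand $T$ has entries at most $h$. Taking level sets of its two factors writes $T$ as a nonnegative combination of indicators of product sets, with total coefficient at most $h$. So (2) gives $\mathbb E[WT]\ge-h\kappa_1-\kappa_2\mathbb E\,T$. Summing over $T$ and using (1), we find
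$$Rh\kappa_1+h\kappa_2\ge\tfrac14.$$
Since $h\kappa_2=o(1)$, the lemma follows. □

## Min cut with a flat negative graph

We use the easy direction of the theorem of Yannakakis [18], which follows from the Farkas lemma. If a polyhedron has a formulation with $R$ inequalities, then every matrix of slacks of valid inequalities at points of the polyhedron has nonnegative rank at most $R+1$.

**Theorem 8.** *Fix $\gamma,\xi>0$. If $H$ is an $h^{-\gamma}$-flat graph with $h$ nodes and $n\ge2^{h^\xi}$, then*
$$\operatorname{xc}(H,n)\ge2^{h-o(h)}.$$
*The $o(h)$ term depends only on $\gamma$ and $\xi$.*

*Proof.* Put $\eta=h^{-\gamma}$. Fix $\varepsilon$ and $\mathbb F$ as above, and an integer $d>\max(10,\,10/\gamma,\,4/\xi)$. Choose an edge $\{s,t\}$ of $H$, and $p$ disjoint blocks of $b$ nodes among the other nodes of $H$.

For each equation $j$ of Lemma 6, let $T_j$ be the union of the blocks of its unknowns. These sets have size $O(\log^5h)$, and each node lies in a fraction $O(\log^5h)/h$ of them. So for large $h$, every $\Psi^A(x)=\operatorname{viol}(A(x))$ is a local function. Apply Lemma 5, and let $Q_{A,\sigma}(x,y)$ be the cut form that represents $\Psi^A_\sigma+2\Lambda\nu(1-\nu)$.

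Write $\delta_H(x)$ for the cut of $H$ defined by $x$, and put

$$\beta(x)=\Lambda\Big(2\nu(1-\nu)+\eta-\frac{|\delta_H(x)|}{|E(H)|}\Big),$$

$$\Phi_{A,\sigma}(x,y)=Q_{A,\sigma}(x,y)-\Lambda\frac{|\delta_H(x)|}{|E(H)|}+\Lambda\eta-\frac12 .$$

Flatness gives $\beta\ge0$. By Lemmas 5 and 6,

$$\Phi_{A,\sigma}(x,y)\ \ge\ \operatorname{viol}(A(x))-\tfrac12+\beta(x)\ \ge\ 0. \tag{3}$$

The first inequality is an equality when $y=y(x)$ and $\sigma=\sigma(x)$.

*From $\Phi_{A,\sigma}$ to weights.* Let $V'$ consist of $V(H)$ and one node for each extra variable. Set $x_s=0$ and $x_t=1$. Then $\Phi_{A,\sigma}$ is a constant $\kappa$ plus the weight of an $s$-$t$ cut of $V'$. The weights are the sum of a nonnegative part, which comes from $Q_{A,\sigma}$, and a negative part on $E(H)$.

Take a large number $Z$. For each $v\in V'\setminus\{s,t\}$, add $Z$ to the nonnegative part on $\{s,v\}$ and on $\{v,t\}$. Add $\kappa-Z(|V'|-2)<0$ to the negative part on $\{s,t\}$. Every $s$-$t$ cut now has weight exactly $\Phi_{A,\sigma}(x,y)$. Every other nonempty cut avoids $\{s,t\}$ and contains two of the edges that received $Z$, so its weight is positive when $Z$ is large.

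Finally, give each edge of $H$ a new node, and move the nonnegative part of the edge onto both edges of the path through that node. No placement of the new node decreases the weight of a cut. Placing it with a fixed end of its edge preserves the weight.

We have used at most $h+2^{h^{2/d}}+h^2\le n$ nodes, and we give weight zero to all other edges. The resulting vector $w_{A,\sigma}$ lies in the orthant of $H$, and all its cuts have nonnegative weight. Thus $w_{A,\sigma}\cdot z\ge0$ is valid for $P(H,n)$. Each $x$ with $x_s=0$ and $x_t=1$ determines a set $S(x)$, independent of $A$ and $\sigma$, such that
$$w_{A,\sigma}(\delta(S(x)))=\Phi_{A,\sigma}(x,y(x)).$$

*The error term.* Choose $x$ uniformly subject to $x_s=0$ and $x_t=1$. Each edge of $H$ is cut with probability at least $1/2$, while $2\nu(1-\nu)\le1/2$. Hence $\mathbb E\,\beta\le\Lambda\eta\le1/4$ for large $h$. Fix the remaining nodes of $H$ outside the blocks so that the conditional mean is still at most $1/4$. Since $\beta\le2\Lambda\le h-1$, Lemma 7 applies to $\beta$.

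*Counting inequalities.* Let $R=\operatorname{xc}(H,n)$. The slack matrix has a nonnegative factorization
$$w_{A,\sigma}(\delta(S(x)))=\sum_{i=0}^R u_i(A,\sigma)\,v_i(x).$$
By the equality case of (3),

$$\mathcal M(A,x)=\sum_\sigma\sum_{i=0}^R u_i(A,\sigma)\cdot v_i(x)\,\mathbf 1[\sigma(x)=\sigma].$$

So $\mathcal M$ has nonnegative rank at most $(R+1)2^{o(h)}$. Lemma 7 gives $R\ge2^{(1-2\varepsilon)h-o(h)}$, and $\varepsilon$ was arbitrary. □

Flat graphs are plentiful. The second part of the next lemma uses the deletion argument of Erdős [3].

**Lemma 9.** *Fix $0<\gamma<1/4$. A random graph on $h$ nodes with edge probability at least $h^{4\gamma-1}$ is $h^{-\gamma}$-flat with probability $1-o(1)$. For every $g\ge3$ and all large $h$, there is an $h^{-1/(8g)}$-flat graph on $h$ nodes with no cycle of length at most $g$.*

*Proof.* Write the edge probability as $\Delta/h$. By the Chernoff bound, the size of a given cut differs from its mean by more than $h\Delta^{2/3}$ with probability at most $2e^{-h\Delta^{1/3}/3}$. The same holds for the number of edges. So with probability $1-o(1)$, for all $S$,
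$$|\delta_H(S)|\le h\Delta\big(\nu(1-\nu)+\Delta^{-1/3}\big),\qquad |E(H)|\ge h\Delta\big(\tfrac12-2\Delta^{-1/3}\big).$$
Such a graph is $O(\Delta^{-1/3})$-flat, and it remains so after any $h$ edges are deleted. This proves the first claim.

For $\Delta=h^{1/(2g)}$, the expected number of cycles of length at most $g$ is at most $g\sqrt h$. With probability $1-o(1)$ there are at most $h$ of them, and we delete an edge from each. □

## The border line

Theorem 2 lowers the base 4 when a forest is forbidden. Theorem 8 and Lemma 9 show that forbidding all cycles up to any fixed length does not lower it. Together they give the following characterization.

**Theorem 10.** *Let $\mathcal F$ be a finite family of graphs, and consider the graphs $H$ that contain no member of $\mathcal F$ as a subgraph. There is a constant $\rho<4$ such that $\operatorname{xc}(H,n)\le\rho^m n^{O(1)}$ for all these $H$ and all $n\ge h$ if and only if $\mathcal F$ contains a forest.*

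*Proof.* If $\mathcal F$ contains a forest, apply Theorems 1 and 2.

Otherwise there is a $g$ such that every member of $\mathcal F$ has a cycle of length at most $g$. Take $H$ from Lemma 9 and $n=\lceil2^{\sqrt h}\rceil$. Theorem 8 gives $\operatorname{xc}(H,n)\ge2^{h-o(h)}$. On the other hand $m\le h/2$, so for $1\le\rho<4$ we have $\rho^mn^{O(1)}\le(\sqrt\rho)^h2^{O(\sqrt h)}$, which is smaller. □

For a flat graph as in Theorem 8, comparing that theorem with the bound $O(2^cn^2)$ at $n=\lceil2^{\sqrt h}\rceil$ shows that $c=h-o(h)$. Hence $m=h/2-o(h)$. So for $2^{h^\xi}\le n\le2^{o(h)}$ we obtain
$$\operatorname{xc}(H,n)=2^{c\pm o(c)}=4^{m\pm o(m)}.$$
In this range the enumeration of [14] has the best possible exponent.

Three questions remain. The lower bound concerns linear programs, and says nothing about the running time of arbitrary algorithms. It requires $m$ to be at most a fixed power of $\log n$; this range extends into the gap left in [14], but we do not prove the same bound when $m$ is a power of $n$. Finally, we have not determined the best base for a given forbidden forest.

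## Applications

*1. Random and regular sign patterns.* Choose the negative edges on $h$ nodes independently, with probability at least $h^{\theta-1}$ for a fixed $0<\theta<1$. By Lemma 9 and Theorem 8, almost every such orthant needs $4^{m-o(m)}$ inequalities once $n\ge2^{h^\xi}$.

The same bound holds for every regular $H$ whose maximum cut has at most a fraction $1/2+\eta$ of the edges, where $\eta=h^{-\gamma}$. To see this, let $\Gamma(z)$ be the average of $z_uz_v$ over the edges. Then $\Gamma\ge-2\eta$ on $\{-1,1\}^h$, and by multilinearity on $[-1,1]^h$. If $z\in\{-1,1\}^h$ has mean $\mu$, regularity gives
$$\Gamma(z)=\mu^2+\Gamma(z-\mu\mathbf 1)\ge\mu^2-8\eta.$$
This says that $H$ is $4\eta$-flat.

*2. Equal matching numbers.* Take $H$ of large girth from Lemma 9, and a maximum matching in it. Split the nodes into two sides so that every matching edge is cut, and let $H'$ consist of the cut edges of $H$. The two graphs have the same matching number, and neither has a short cycle. By König's theorem $H'$ has a cover of size $m$. So for $n=\lceil2^{\sqrt h}\rceil$, the orthant of $H'$ needs at most $2^{m+o(m)}$ inequalities, while that of $H$ needs $4^{m-o(m)}$.

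*3. Cut domination.* One application in [14] asks whether a weight vector $w^+\ge0$ is at least as large as another vector $w^-\ge0$ on every cut. Suppose that $w^-$ is supported on $E(H)$ and $w^+$ on the other pairs. The differences $w^+-w^-$ for which the answer is yes form a polyhedral cone.

All the vectors $w_{A,\sigma}$ in the proof of Theorem 8 lie in this cone, and every cut gives a valid inequality for it. The matrix in that proof is therefore the transpose of a slack matrix of the cone. Under the hypotheses of Theorem 8, every linear formulation of cut domination thus has at least $2^{h-o(h)}$ inequalities.
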